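# The Minimal Order of Intersection-Based Distributed Interval Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed interval observer of Khajenejad, Brown and Martínez for discrete-time linear time-invariant (LTI) systems, in which agents fuse estimates by intersecting intervals. This fusion rule requires all agents to bound the same linear functions of the state. We ask how many such functions are needed for stability, when they and the gains are constant but otherwise free. For an $n$-dimensional plant and a digraph with $K$ source components, each observable, we prove that $\max\{n,\lceil Kn/2\rceil\}$ functions suffice, with one communication round per step. In particular, with one or two observable source components, a change of coordinates always yields finite-time convergence. For all $n,K\ge2$, some plant and sensors attain the bound, however many rounds are allowed. Thus every change of coordinates can fail when $K=3$, and deciding whether one works is NP-hard when $n$ and $K$ are part of the input. We also find the exact number for generic single-sensor sources of a sufficiently unstable cyclic plant, and for one detectable source under a spectral condition and with enough rounds.

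## I. Introduction

Sensor networks that monitor safety-critical plants often need guaranteed bounds on the state at every node. When disturbances are bounded, interval observers provide such bounds at low cost.

For point estimates, the existence question is settled: a distributed observer exists if and only if every source component of the communication graph detects the plant [1], [2]. Distributed set-membership filters have also been analyzed for boundedness [3], but they manipulate sets more complex than boxes.

Khajenejad, Brown and Martínez [4] proposed a distributed interval observer (DIO) in which each agent propagates a box and intersects it with those of its neighbors. They characterize stability for given gains. They also design gains under a sufficient condition, collective positive detectability over neighborhoods (CPDN), which can call for as many rounds per step as the diameter of the graph. They point out that collective observability is not enough. The sequel [5] treats nonlinear plants and unknown inputs, and adds a mixed-integer design. Both works keep the given state coordinates.

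In the centralized setting, changing coordinates is the usual remedy for the instability of interval observers [6]. Zhu, Pati and Yong [7] showed that a constant, possibly non-square, transformation always suffices for a detectable plant. In the DIO, however, intervals are intersected entry by entry, so one transformation must serve agents with different sensors. When does such a transformation exist, and how many rows must it have? To our knowledge, this question has not been studied.

*Contributions.* Let $m^*$ be the least number of rows, $n$ the state dimension, and $K$ the number of source components.

1. If all sources are observable, then $m^*\le\max\{n,\lceil Kn/2\rceil\}$, with one round per step (Theorem 1). In particular, on a strongly connected graph, collective observability does suffice for the DIO once the coordinates are chosen well.
2. The bound is sharp for all $n,K\ge2$, even for arbitrarily mild instability and any number of rounds (Theorem 2).
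3. Repeated eigenvalues are not the cause. For $n\ge3$, generic single-sensor sources and a sufficiently large multiple of an invertible cyclic matrix, $m^*=\max\{n,\lceil K(n-2)/2\rceil\}$ (Theorem 3).
4. Deciding whether $m^*=n$ is NP-hard (Theorem 4).
5. For one detectable source and enough rounds, $m^*$ is the larger of $n$ and the least size of an $\infty$-norm Lyapunov function for the unobservable part (Theorem 5). This assumes that the source is a single agent, or that the observable and unobservable spectra are disjoint. The single-agent case gives the minimal order of the discrete-time observers of [7].

The lower bounds concern a constant transformation shared by all agents. They do not apply if different parts of the network may use different coordinates.

We build on the multi-sensor observability decomposition of Mitra and Sundaram [2], which was used for finite-time point estimation in [8]. We also build on Glaudo, Kravitz and Lowen [9], who studied sets of vectors containing a basis adapted to each of several flags. They found that $K\ge2$ generic flags need $\lceil Kn/2\rceil$ vectors, while three special flags can need $\lfloor5n/3\rfloor$. Neither count settles our problem, because a stable observer need not use adapted bases. We exploit this freedom to remove the excess for odd $K$, and we prove the lower bounds by different arguments.

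## II. Preliminaries

*Notation.* For a matrix $M$, let $M_s$ be its $s$-th row and $\operatorname{row}M$ its row space. Put $M^+=\max\{M,0\}$, $M^-=M^+-M$ and $|M|=M^++M^-$. Inequalities, minima and maxima are entrywise. The vector of ones is $\mathbf 1$, and $\mathbf e_s$ is a standard basis vector.

*Graph-theoretic Notions.* Agent $i$ hears the agents in $\mathcal N_i$, and $i\in\mathcal N_i$. The set $\mathcal N_i^d$ consists of the agents whose messages reach $i$ in at most $d$ hops. A *source* is a strongly connected component $S$ with $\mathcal N_i\subseteq S$ for all $i\in S$. Every agent is reached from some source.

*Intervals and Flags.* A *flag* is a chain of subspaces $0=W_0\subset\dots\subset W_n=\mathbb R^{1\times n}$ with $\dim W_s=s$. A row $p$ has *level* $s$ if $p\in W_s\setminus W_{s-1}$. An *adapted basis* consists of one row of each level.

**Proposition 1** ([10, Lemma 1]). *If $\underline x\le x\le\overline x$, then $M^+\underline x-M^-\overline x\le Mx\le M^+\overline x-M^-\underline x$.*

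**Proposition 2** (Bruhat decomposition; see [9, Theorem 2.1]). *For any two flags there is a basis adapted to both.*

## III. Problem Formulation

***System Assumptions.*** Agents $i=1,\dots,N$ observe the plant

$$x_{k+1}=Ax_k+Bw_k,\qquad y^i_k=C^ix_k+D^iv^i_k,\tag{1}$$

with $x_k\in\mathbb R^n$. The noises lie in known boxes, whose largest side length is $\Delta$. Hence $\omega_k^i=(w_k,v_k^i,v_{k+1}^i)$ lies in a known box $[\underline\omega^i,\overline\omega^i]$. A source is *observable* (*detectable*) if the plant is observable (detectable) from the combined outputs of its agents.

***Observer Structure.*** A *design of order $m$* consists of a *template* $P\in\mathbb R^{m\times n}$ of rank $n$, with rows $p_1,\dots,p_m$, and gains $M^i,L^i,\Gamma^i$ such that

$$PA=M^iP+L^iC^i+\Gamma^iC^iA,\qquad i=1,\dots,N.\tag{2}$$

This constraint acts row by row. Rows that we leave unspecified are taken from the solution $M^i=PAP^\dagger$, $L^i=\Gamma^i=0$, where $P^\dagger P=I$.

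By (1) and (2), the vector $z_k=Px_k$ satisfies

$$z_{k+1}=M^iz_k+L^iy_k^i+\Gamma^iy_{k+1}^i+E^i\omega_k^i,$$

where $E^i=[(P-\Gamma^iC^i)B,\ -L^iD^i,\ -\Gamma^iD^i]$. Each agent computes

$$\underline z_{k+1}^{i,0}=(M^i)^+\underline z_k^i-(M^i)^-\overline z_k^i+L^iy_k^i+\Gamma^iy_{k+1}^i+(E^i)^+\underline\omega^i-(E^i)^-\overline\omega^i,$$

and computes $\overline z_{k+1}^{i,0}$ by the same formula with upper and lower bars exchanged. Then $d\ge1$ rounds of intersection give

$$\underline z_{k+1}^i=\max_{j\in\mathcal N_i^d}\underline z_{k+1}^{j,0},\qquad \overline z_{k+1}^i=\min_{j\in\mathcal N_i^d}\overline z_{k+1}^{j,0}.$$

For $P=I$ this is the DIO of [4], and for $m=n$ it is the DIO in other coordinates. By Proposition 1, the framer property $\underline z_k^i\le z_k\le\overline z_k^i$ holds for all $k$ if it holds initially. Bounds on $x_k=P^\dagger z_k$ follow in the same way.

Let $e_k^i=\max\{z_k-\underline z_k^i,\ \overline z_k^i-z_k\}$, and let $e_k$ collect these errors.

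**Definition 1 (Stability).** A design is *stable* if there are $c>0$ and $\gamma\in(0,1)$ such that

$$\|e_k\|_\infty\le c\,(\gamma^k\|e_0\|_\infty+\Delta)$$

for all noise boxes, admissible noises and correct initial intervals. It is *deadbeat at time $k_0$* if, in addition, $\|e_k\|_\infty\le c\Delta$ for all $k\ge k_0$.

**Problem 1.** Given the plant, the graph and $d$, find the least order $m^*$ of a stable design. In particular, decide whether $m^*=n$.

## IV. Minimal-Order Distributed Interval Observers

We first reduce stability to a condition on each source. We then construct observers, prove matching lower bounds, and treat unobservable modes.

### A. Collective Stability

For $g=(g^1,\dots,g^N)\ge0$ with $g^i\in\mathbb R^m$, define

$$F(g)^i=\min_{j\in\mathcal N_i^d}|M^j|g^j .$$

This map is monotone, positively homogeneous and Lipschitz. Its components in a source $S$ involve only agents of $S$, and so define a map $F_S$. Subtracting the observer equations from those of $z_k$ gives

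$$e_{k+1}\le F(e_k)+c_0\Delta\mathbf 1\tag{3}$$

for a constant $c_0$. Equality holds if $\Delta=0$ and the initial intervals are centered at $z_0$. The next lemma is a convenient form of [4, Theorem 1].

**Lemma 1 (Stability Test).** *The following are equivalent.*

*(a) The design is stable.*

*(b) $F_S^k(\mathbf 1)\to0$ for every source $S$.*

*(c) For every source $S$ there is $g>0$ with $F_S(g)<g$.*

*The equivalence of (b) and (c) holds for each source separately. If $F^{k_0}(\mathbf 1)=0$, the design is deadbeat at time $k_0$.*

*Proof.* The equality case of (3) shows that (a) implies (b).

Assume (b), and choose $T$ with $F_S^T(\mathbf 1)<\mathbf 1$. For small $\epsilon>0$, the monotone map $G=F_S+\epsilon\mathbf 1$ satisfies $G^T(\mathbf 1)\le\mathbf 1$. Then $g=\min_{0\le k<T}G^k(\mathbf 1)$ is positive, and $G(g)\le\min_{1\le k\le T}G^k(\mathbf 1)\le g$. This gives (c). Monotonicity and homogeneity give the converse.

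Since $F(g)^i\le|M^j|g^j$ for $j\in\mathcal N_i$, convergence to zero passes from the sources to all agents. Thus (b) implies $F^k(\mathbf 1)\to0$. The argument above, applied to $F$, gives $g>0$ and $\gamma\in(0,1)$ with $F(g)\le\gamma g$. By (3), the least $t_k$ with $e_k\le t_kg$ satisfies $t_{k+1}\le\gamma t_k+c_1\Delta$ for a constant $c_1$. This proves (a).

Finally, (3) and the Lipschitz property give $e_{k+k_0}\le F^{k_0}(e_k)+c_2\Delta\mathbf 1$ for a constant $c_2$. This proves the last claim. ∎

All our lower bounds rest on the following consequence. It says that a rescaled form of CPDN is necessary within each source.

**Lemma 2 (A Norm for Each Source).** *Let $S$ be a source of a stable design. There are positive multiples $\tilde p_s$ of the rows $p_s$, forming a matrix $\tilde P$, agents $j(s)\in S$, and rows $r_s,\ell_s,\ell_s'$ such that*

$$\tilde p_sA=r_s\tilde P+\ell_sC^{j(s)}+\ell_s'C^{j(s)}A,\qquad\|r_s\|_1<1.\tag{4}$$

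*Hence the norm $\|x\|_S=\|\tilde Px\|_\infty$ satisfies*

$$|\tilde p_sAx-\ell_sC^{j(s)}x-\ell_s'C^{j(s)}Ax|\le\|x\|_S\quad\text{for all }x,s.\tag{5}$$

*Proof.* Take $g$ from Lemma 1(c), and put $\bar g=\min_{i\in S}g^i$. For each $s$, choose $i\in S$ with $g_s^i=\bar g_s$. Some $j\in\mathcal N_i^d\subseteq S$ satisfies $|M_s^j|\bar g\le|M_s^j|g^j<\bar g_s$. Set $j(s)=j$, $\tilde p_s=p_s/\bar g_s$ and $r_s=M_s^j\operatorname{diag}(\bar g)/\bar g_s$. Dividing row $s$ of (2) for agent $j$ by $\bar g_s$ gives (4). ∎

### B. Design of a Shared Template

**Lemma 3 (A Flag for Each Source).** *Every observable source $S$ has a flag with the following properties.*

*(a) If $P$ contains an adapted basis, there are gains for the agents of $S$ such that $F_S^{\,n|S|+1}(\mathbf 1)=0$.*

*(b) For every template sufficiently close to such a $P$, there are gains such that $F_S^k(\mathbf 1)\to0$.*

*The flag and the gains can be chosen independently of $d$ and of the strongly connected graph on $S$.*

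*Proof.* Number the agents of $S$ from $1$ to $|S|$. Following [2], let $O_j$ be the span of the rows of $C^iA^t$ for $i\le j$ and $t\ge0$. Put $n_j=\dim O_j$, so that $n_0=0$ and $n_{|S|}=n$.

The rows of $C^j$ generate $O_j/O_{j-1}$ under right multiplication by $A$. By pole assignment, there is a linear map $\Lambda_j:O_j/O_{j-1}\to\operatorname{row}C^j$ for which $[p]\mapsto[pA-\Lambda_j[p]]$ is nilpotent. Triangularizing these nilpotent maps gives a flag with $W_{n_j}=O_j$ and

$$W_sA\subseteq W_{s-1}+\operatorname{row}C^j,\qquad n_{j-1}<s\le n_j .$$

Reorder the rows of $P$ so that $p_s$ has level $s$ for $s\le n$, and let $\hat P$ consist of these $n$ rows. For $n_{j-1}<s\le n_j$, choose $L_s^j$ with $p_sA-L_s^jC^j\in W_{s-1}$. Let the other rows of $L^j$ vanish, and set

$$\Gamma^j=0,\qquad M^j=\big[(PA-L^jC^j)\hat P^{-1},\ \ 0\big].\tag{6}$$

These gains satisfy (2). Since $O_jA\subseteq O_j$, they have the following structure.

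- (i) For $n_{j-1}<s\le n_j$, row $s$ of $M^j$ is supported on columns $1,\dots,s-1$.
- (ii) For all $i,j\in S$, the first $n_j$ rows of $M^i$ are supported on the first $n_j$ columns.

Consider the iterates $F_S^k(\mathbf 1)$. Suppose that the first $n_{j-1}$ entries vanish at every agent of $S$. By (ii), they remain zero. By (i), the first $n_j$ entries vanish at agent $j$ after $n_j-n_{j-1}$ more steps. By (ii), these zeros persist and spread by one hop per step, so they reach all of $S$ within $|S|-1$ further steps.

Only indices with $n_j>n_{j-1}$ take any time, and there are at most $n$ of them. After $n+n(|S|-1)=n|S|$ steps, the first $n$ entries therefore vanish throughout $S$. By (6), one more step removes the others. This proves (a).

For (b), keep the $L^j$ fixed and use (6) for the nearby template. The gains still satisfy (2) and vary continuously, so the strict inequality in Lemma 1(c) persists. There are finitely many possible neighborhood systems on $S$, so one tolerance serves all of them. ∎

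By Proposition 2, two sources can share $n$ rows. For three sources, exactly adapted bases may require $\lfloor5n/3\rfloor$ rows [9, Theorem 1.1]. Lemma 3(b) lets us do better. The auxiliary graph in the next proof is taken from [9, Section 5]. The new step is the perturbation that joins any two of its odd cycles.

**Lemma 4 (Three Flags).** *For any three flags there are matrices $P_0,P_1$ with $\lceil3n/2\rceil$ rows and the following properties. The matrix $P_0$ contains a basis adapted to the first flag. For every $\epsilon\ne0$, the matrix $P_0+\epsilon P_1$ contains a basis adapted to the second flag and a basis adapted to the third.*

*Proof.* Form a graph on the $3n$ nodes $(\alpha,s)$, where $\alpha\in\{1,2,3\}$ is a flag and $s$ is a level. For each pair of flags, take a common adapted basis. Each of its rows gives an edge joining its two levels. Every node has one neighbor in each other flag, so the graph is a disjoint union of cycles, each meeting all three flags.

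We must cover every node $(\alpha,s)$ by a row of level $s$ in flag $\alpha$. For an even cycle, take the rows of a perfect matching.

Group the odd cycles in pairs, leaving at most one over. For a pair $Z,Z'$, choose nodes $(3,t)\in Z$ and $(3,t')\in Z'$, naming the cycles so that $t<t'$. Let $p$ be the row of the edge joining $(3,t)$ to a node $(1,s)$. Let $p'$ have level $t'$ in flag 3. The row $p+\epsilon p'$ covers $(1,s)$ when $\epsilon=0$, and it covers $(3,t')$ when $\epsilon\ne0$. Deleting these two nodes leaves two paths with even numbers of nodes, which we cover by perfect matchings.

In a leftover odd cycle, give one node its own row and match the rest. All rows except possibly one cover two nodes, so there are $\lceil3n/2\rceil$ rows. ∎

**Theorem 1 (Distributed Interval Observer Design).** *Suppose the graph has $K$ sources, all observable. For every $d\ge1$, there is a stable design of order*

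$$\max\{n,\lceil Kn/2\rceil\}.$$

*If $K=1$ or $K$ is even, the design is deadbeat at time $nN+1$. The design does not depend on $d$, and it depends on the graph only through the node sets of the sources.*

*Proof.* Take the flags of Lemma 3. If $K=1$, let $P$ be an adapted basis. If $K$ is even, pair the sources and stack the bases given by Proposition 2. By Lemma 3(a), the iterates of $F$ vanish on each source $S$ after $n|S|+1$ steps. They vanish at every agent reached from $S$ within $N-|S|$ more steps. Hence $F^{nN+1}(\mathbf 1)=0$, and Lemma 1 applies.

If $K\ge3$ is odd, use $P_0+\epsilon P_1$ from Lemma 4 for three sources, and pair the others. This takes $\lceil3n/2\rceil+(K-3)n/2=\lceil Kn/2\rceil$ rows. For small $\epsilon\ne0$, Lemma 3(b) applies to the first source, and Lemma 3(a) applies to all the others. Lemma 1 gives stability. ∎

Adding links can only decrease $F$. Thus the theorem also applies to a connected network that must keep working, without redesign, if it splits into $K$ prescribed islands, each strongly connected and observable.

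### C. Lower Bounds on the Order

**Theorem 2 (Sharpness).** *Let $n,K\ge2$ and $A=aI_n$ with $|a|>1$. There are $K$ bases $\{c_{\alpha,1},\dots,c_{\alpha,n}\}$ of $\mathbb R^{1\times n}$ with the following property. Suppose the graph has $K$ sources, and source $\alpha$ consists of $n$ agents with output matrices $c_{\alpha,1},\dots,c_{\alpha,n}$. Then $m^*=\lceil Kn/2\rceil$ for every $d$.*

*Proof.* The sources are observable, so Theorem 1 gives the upper bound.

For the lower bound, identify a row $p$ with the polynomial $p(t)=p\,(1,t,\dots,t^{n-1})^\top$. Put

$$\theta=\frac1{|a|},\qquad\kappa=\frac{1+\theta}{1-\theta},\qquad\delta=\frac1{2n^2\kappa},\qquad t_{\alpha,j}=2\alpha+\frac{j\delta}n .$$

Let $c_{\alpha,1},\dots,c_{\alpha,n}$ be the Lagrange basis for the nodes $t_{\alpha,1},\dots,t_{\alpha,n}$.

We claim that the nonzero rows of a stable design have, in total and with multiplicity, at least $n(n-1)/2$ zeros in each disc $\mathbb D_\alpha=\{t\in\mathbb C:|t-2\alpha|<1\}$. The discs are disjoint, and each nonzero row has at most $n-1$ zeros. The claim therefore gives $m(n-1)\ge Kn(n-1)/2$, as required.

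Fix a source $\alpha$ and drop its index. Let $u_j=(1,t_j,\dots,t_j^{n-1})^\top$, so that $pu_j=p(t_j)$ and the $u_j$ are dual to the $c_j$. Dividing (5) by $|a|$ gives scalars $b_s$ with

$$|\tilde p_sx-b_sc_{j(s)}x|\le\theta\|x\|_S .\tag{7}$$

Since $\theta<1$, it follows that

$$|\tilde p_sx|=\|x\|_S>0\ \Longrightarrow\ c_{j(s)}x\ne0 .\tag{8}$$

Take a row $s$ that attains $\|u_j\|_S$. By (8), $j(s)=j$, and by (7), $|b_s|\ge(1-\theta)\|u_j\|_S$. For any $x$, (7) also gives $|b_s||c_jx|\le(1+\theta)\|x\|_S$. Hence

$$|c_jx|\,\|u_j\|_S\le\kappa\|x\|_S\qquad\text{for all }x,j.\tag{9}$$

Let $\zeta_j$ be the largest number of zeros in $\mathbb D_\alpha$ of a nonzero row with $j(s)=j$. We have just seen that such rows exist. We show that, for $1\le r\le n-1$, at most $r$ indices $j$ have $\zeta_j<r$.

Suppose instead that $J$ is a set of $r+1$ such indices. By counting dimensions, there is a nonzero $x=\sum_{j\in J}\xi_ju_j$ annihilated by all polynomials of degree less than $r$. Let row $s$ attain $\|x\|_S$. By (8), $j(s)\in J$. We can therefore factor $\tilde p_s=qh$, where $\deg q<r$ and

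$$h(t)=\prod_\lambda\Big(1-\frac{t-2\alpha}{\lambda-2\alpha}\Big).$$

Here $\lambda$ runs over the zeros of $\tilde p_s$ outside $\mathbb D_\alpha$. At every node $t_j$,

$$|1-1/h(t_j)|\le(1-\delta)^{-(n-1)}-1\le2(n-1)\delta .$$

Using $\sum_{j\in J}\xi_jq(t_j)=0$ and then (9), we obtain

$$\|x\|_S=\Big|\sum_{j\in J}\xi_j\,\tilde p_s(t_j)\big(1-1/h(t_j)\big)\Big|\le2(n-1)\delta\, n\kappa\,\|x\|_S<\|x\|_S,$$

which is a contradiction.

Thus the $(r+1)$-st smallest $\zeta_j$ is at least $r$, and $\sum_j\zeta_j\ge n(n-1)/2$. Different indices $j$ correspond to different rows, so the claim follows. ∎

The plant in Theorem 2 has a repeated eigenvalue, and its sensors are specially placed. The next result shows that almost the same order can be needed with distinct eigenvalues and generic sensors. Recall that a matrix is *cyclic* if it is observable from some scalar output.

**Theorem 3 (Generic Sensors).** *Let $n\ge3$ and $K\ge2$, and let $A_0\in\mathbb R^{n\times n}$ be invertible and cyclic. Suppose the sources are $K$ single agents with scalar outputs $C^1,\dots,C^K$. For every $(C^1,\dots,C^K)$ outside a proper algebraic set, there is $a_0$ such that*

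$$m^*=\max\{n,\lceil K(n-2)/2\rceil\}$$

*whenever $A=aA_0$ with $a\ge a_0$. For these plants, a change of coordinates suffices if and only if $K(n-2)\le2n$.*

*Proof.* Put $R=A_0^{-1}$. For an observable output $C$, let $f$ be the last column of the adjugate of the matrix with rows $C,CR,\dots,CR^{n-1}$. Then $CR^lf=0$ for $0\le l\le n-2$, while $CR^{n-1}f\ne0$. Consequently, $f,Rf,\dots,R^{n-1}f$ is a basis.

Define the *depth* of a nonzero row $p$ for this source as the least $c\ge0$ with $pR^cf\ne0$. Writing $V_l=\operatorname{span}\{C,\dots,CR^{l-1}\}$, the rows of depth $c$ are exactly those in $V_{n-c}\setminus V_{n-c-1}$.

*Genericity.* We require every $C^\alpha$ to be observable. We also require that the vectors $R^lf^\alpha$, $0\le l<c_\alpha$, form a basis whenever the integers $c_\alpha\ge0$ sum to $n$. Each of these determinants is a polynomial in the outputs. It is not identically zero: for $C^\alpha=CR^{-(c_1+\dots+c_{\alpha-1})}$ with $C$ observable, the vectors are nonzero multiples of $f,\dots,R^{n-1}f$. Under these requirements,

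$$\text{the }K\text{ depths of any nonzero row sum to at most }n-1.\tag{10}$$

*Upper bound.* Suppose that, for a given source, $p_1,\dots,p_{n-2}$ have depths $n-2,\dots,1$. For $1\le s\le n-1$ we then have

$$V_{s+1}A=\mathbb R\,CA+V_s=\operatorname{span}\{CA,C,p_1,\dots,p_{s-1}\}.$$

The case $s=n-1$ shows that $CA,C,p_1,\dots,p_{n-2}$ is a basis. Expanding the rows of $PA$ in this basis gives gains satisfying (2). Since $p_s\in V_{s+1}$ for $s\le n-2$, the matrix $M$ is strictly lower triangular.

It remains to provide a row of depth $c$ for source $\alpha$, for every $(\alpha,c)$ with $1\le c\le n-2$. For $c<(n-1)/2$, pair $(\alpha,c)$ with $(\alpha+1,n-1-c)$, reading $\alpha$ modulo $K$. If $n$ is odd, pair the items with $c=(n-1)/2$ among themselves, leaving at most one over.

Each pair imposes $n-1$ linear conditions, so some nonzero row has at least the two required depths. By (10), it has exactly those depths. A leftover item receives its own row. This uses $\lceil K(n-2)/2\rceil$ rows.

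If there are fewer than $n$ rows, add arbitrary ones to reach $n$. Then perturb $P$ slightly to make its rank $n$. The gains vary continuously, so each source keeps $\rho(|M|)<1$, where $\rho$ is the spectral radius. Lemma 1 gives stability.

*Lower bound.* Suppose stable designs of order $m<K(n-2)/2$ exist along a sequence $a\to\infty$. Ignore zero rows. Pass to a subsequence on which the number of remaining rows is constant and their Euclidean normalizations converge to rows $p_s^*$.

Fix a source. For real polynomials $q$ of degree at most $n-2$, put $\|q\|=\|q(R)f\|_S$. This norm depends on $a$. If $\deg q\le n-3$, then $x=Rq(R)f$ satisfies $Cx=CAx=0$. Hence (5) gives

$$a\|q\|\le\|tq\|.\tag{11}$$

Let $I_c$ be the set of $s$ for which $p_s^*$ has depth at least $c$. We claim that $|I_c|\ge n-1-c$ for $1\le c\le n-2$.

Otherwise, for each $a$, there is a nonzero $q$ of degree at most $n-2$, divisible by $t^c$, with $p_sq(R)f=0$ for all $s\in I_c$. Along a subsequence, the degree of $q$ is constant, a fixed row $s\notin I_c$ attains $\|q\|$, and each root of $q$ either stays bounded or tends to infinity.

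After scaling, write $q=uh$. Here $u$ is monic of degree $l\ge c$ and carries the bounded roots, while $h\to1$ coefficientwise. Both factors are real for large $a$. By (11),

$$\|t^ih\|\le a^{-1}\|t^lh\|\qquad(0\le i<l).$$

The coefficients of $u$ are bounded, so $\|q-t^lh\|\le\frac14\|t^lh\|$ for large $a$. Since row $s$ attains $\|q\|$, it follows that $|\tilde p_sR^lh(R)f|\ge\frac12\|t^lh\|$. Therefore

$$|p_sR^ih(R)f|\le\frac2a\,|p_sR^lh(R)f|\qquad(0\le i<c).$$

Normalizing $p_s$ and taking the limit gives $p_s^*R^if=0$ for $i<c$. This contradicts $s\notin I_c$ and proves the claim.

For each source, the depths of the rows $p_s^*$ thus sum to at least $\sum_{c=1}^{n-2}|I_c|\ge(n-1)(n-2)/2$. Summing over sources and using (10) gives $m\ge K(n-2)/2$, a contradiction. ∎

**Theorem 4 (Complexity of Choosing Coordinates).** *Deciding whether $m^*=n$ is NP-hard. This holds even when $d=1$, the data are integers, $A$ is diagonal, and every source is an observable pair of agents.*

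*Proof.* We reduce from Vertex Cover [11]. Let $H$ be a graph on $\{1,\dots,\nu\}$ with at least one edge, and let $2\le n\le\nu$. Put $a=2\nu+1$ and

$$A=\operatorname{diag}(a,a,0,\dots,0)\in\mathbb R^{n\times n},\qquad c_i=(1,i,0,\dots,0).$$

An agent of *type* $i$ measures $c_ix$ and the last $n-2$ coordinates of $x$. For every edge $\{i,j\}$ of $H$, create a source with two agents of types $i$ and $j$. Each source is observable. We show that $m^*=n$ if and only if $H$ has a vertex cover of size at most $n$.

Given such a cover, enlarge it to $\{i_1,\dots,i_n\}$. Take the invertible Vandermonde template $p_s=(1,i_s,\dots,i_s^{n-1})$. Every source has types $i_s$ and $j$ for some $s$ and $j$. Since $p_sA=ac_{i_s}$, the first agent can take row $s$ of its matrix $M$ to be zero. The row $p_s$ and the outputs of the second agent span $\mathbb R^{1\times n}$, so that agent can take $M$ supported on column $s$. Thus $F_S^2(\mathbf 1)=0$.

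Conversely, take a stable design of order $m$ and a source with types $i,j$. On the plane spanned by $\mathbf e_1,\mathbf e_2$, inequality (5) reduces to (7) with $\theta=1/a$. Let $u_i,u_j$ be the basis of this plane dual to $c_i,c_j$, labeled so that $\|u_j\|_S\le\|u_i\|_S$. By (8), a row $s$ attaining $\|u_i\|_S$ is assigned to the agent of type $i$. Then (7) gives

$$|\tilde p_su_j|\le\|u_j\|_S/a\le|\tilde p_su_i|/a .$$

On the plane, $p_s$ is therefore a nonzero multiple of $c_i+\beta c_j$ with $|\beta|\le1/a$. The ratio of its second entry to its first differs from $i$ by at most $(\nu-1)/(a-1)<1/2$. Rounding these ratios gives a vertex cover with at most $m$ vertices. ∎

### D. Unobservable Modes

Let $U$ be the unobservable subspace of a source. Let $A_u$ be the restriction of $A$ to $U$, and $A_o$ the induced map on $\mathbb R^n/U$. Define $\mu$ as the least $l$ for which there are an injective linear map $Q:U\to\mathbb R^l$ and a matrix $M$ with

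$$QA_u=MQ,\qquad\|M\|_\infty<1.$$

We take $\mu=0$ if $U=0$. The number $\mu$ is finite if and only if $A_u$ is Schur stable; see [7, Theorem 1] and the references there.

Treating the two parts of the plant separately would use $\mu+n-\dim U$ rows. The next theorem shows that the same rows can serve both.

**Theorem 5 (One Detectable Source).** *Suppose the graph has a single source $S$, which is detectable, and $d\ge\operatorname{diam}S$. Suppose also that $|S|=1$, or that $A_u$ and $A_o$ have no common eigenvalue. Then $m^*=\max\{n,\mu\}$, and this order is attained with all $\Gamma^i=0$.*

*Proof.* Restricting (4) to $U$ gives $m^*\ge\mu$, and $m^*\ge n$ by definition.

For the converse, Theorem 1 lets us assume $n_u=\dim U>0$. Put $n_o=n-n_u$ and $m=\max\{n,\mu\}$. Choose coordinates in which

$$A=\begin{bmatrix}A_u&A_{uo}\\0&A_o\end{bmatrix},\qquad C^j=[\,0,\ C_o^j\,].$$

Padding with zeros gives $Q\in\mathbb R^{m\times n_u}$ of rank $n_u$ and a matrix $M(0)$ with $QA_u=M(0)Q$ and $\|M(0)\|_\infty<1$. Reorder the coordinates of $\mathbb R^m$ so that the last $n_u$ rows of $Q$ are independent. Then there is a matrix $\Pi=[\,I_{m-n_u},\ *\,]$ with $\Pi Q=0$.

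First suppose the spectra are disjoint. The rows of $C_o^j(A_o-\lambda I)^{-1}$, for $j\in S$ and real $\lambda$ outside the spectrum of $A_o$, span $\mathbb R^{1\times n_o}$. Indeed, expansion at $\lambda=\infty$ shows that a vector annihilated by all of them is unobservable. Choose a basis of the form

$$\ell_sC_o^{j(s)}(A_o-\lambda_sI)^{-1},\qquad s=1,\dots,n_o.\tag{12}$$

Let $Y\in\mathbb R^{m\times n_o}$ have rows $\ell_sC_o^{j(s)}$ for $s\le n_o$, and zero rows otherwise. For $n_o<s\le m-n_u$, choose any real $\lambda_s$ outside the spectrum of $A_o$.

The columns of $Q$ and $\mathbf e_1,\dots,\mathbf e_{m-n_u}$ form a basis. Define $M(1)$ on it by $M(1)Q=QA_u$ and $M(1)\mathbf e_s=\lambda_s\mathbf e_s$. Put $M(\tau)=(1-\tau)M(0)+\tau M(1)$, and consider the Sylvester equation

$$XA_o-M(\tau)X=Y-QA_{uo}.\tag{13}$$

At $\tau=1$ it has a unique solution, because $M(1)$ and $A_o$ have disjoint spectra. We also have $\Pi M(1)=\operatorname{diag}(\lambda_s)\Pi$, and $\Pi Y$ consists of the first $m-n_u$ rows of $Y$. Multiplying (13) by $\Pi$ shows that the first $n_o$ rows of $\Pi X$ are the basis (12). Hence $P=[Q,X]$ has rank $n$ at $\tau=1$.

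By Cramer's rule, (13) has a unique solution, rational in $\tau$, for all but finitely many $\tau$. The rank of $P$ also remains $n$ for all but finitely many $\tau$. Choose such a $\tau$ so close to zero that $\|M(\tau)\|_\infty<1$. Then

$$PA=M(\tau)P+[\,0,\ Y\,].$$

Row $s$ of this identity is an admissible row of (2) for agent $j(s)$, or for any agent if $s>n_o$. Since $d\ge\operatorname{diam}S$, every $i\in S$ has $F_S(\mathbf 1)^i\le|M(\tau)|\mathbf 1<\mathbf 1$. Lemma 1 gives stability.

Finally, let $S$ be one agent with output matrix $C$. By pole assignment, choose $G$ so that the observable part of $A-GC$ has no eigenvalue in common with $A_u$. This changes neither $U$ nor $A_u$. Apply the construction to $A-GC$, and add $PG$ to the resulting gain $L$ of that agent. ∎

## V. Numerical Examples

*Example 1.* Let $A=13I_2$ and $C^i=(1,i)$, with sources $\{1,2\}$ and $\{3,4\}$. The rounding argument in Theorem 4 applies with $\nu=6$ and any $d$. It shows that no gains stabilize the DIO in the original coordinates. Now take

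$$P=\begin{bmatrix}1&1\\1&3\end{bmatrix},\quad L^1=\begin{bmatrix}13\\0\end{bmatrix},\quad L^2=\begin{bmatrix}0\\26\end{bmatrix},\quad L^3=\begin{bmatrix}0\\13\end{bmatrix},\quad L^4=\begin{bmatrix}-26\\0\end{bmatrix},$$

with $\Gamma^i=0$. The matrices $M^1,\dots,M^4$ are

$$\begin{bmatrix}0&0\\0&13\end{bmatrix},\quad\begin{bmatrix}13&0\\-13&0\end{bmatrix},\quad\begin{bmatrix}13&0\\0&0\end{bmatrix},\quad\begin{bmatrix}0&39\\0&13\end{bmatrix}.$$

Each local observer is unstable, yet $F^2(\mathbf 1)=0$. If a third source $\{5,6\}$ is added, the rounding argument excludes every change of coordinates, and Theorem 1 gives $m^*=3$.

*Example 2.* Let $A_u$ be $0.9$ times the counterclockwise rotation by $\pi/3$. Let $A=\operatorname{diag}(A_u,2)$, with one agent and $C=(0,0,1)$.

A real $2\times2$ matrix with eigenvalues $\sigma\pm\mathrm i\beta$ has diagonal entries $\sigma\pm t$ and off-diagonal product $-(\beta^2+t^2)$, for some real $t$. If its $\infty$-norm is less than one, then $\beta^2+t^2<(1-\sigma)^2-t^2$. This fails for $\sigma=0.45$ and $\beta=0.45\sqrt3$, so $\mu\ge3$. The blockwise construction of [7] therefore uses at least four rows for this plant. However,

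$$P=\begin{bmatrix}1&0&0\\ \frac12&\frac{\sqrt3}2&0\\ -\frac12&\frac{\sqrt3}2&1\end{bmatrix},\qquad M=0.9\begin{bmatrix}0&0&-1\\1&0&0\\0&1&0\end{bmatrix},\qquad L=\begin{bmatrix}0.9\\0\\2\end{bmatrix}$$

satisfy $PA=MP+LC$, so three rows suffice. The oscillator alone admits no stable design with a square template, but it does after an unrelated, measured, unstable state is appended.

## VI. Conclusion and Future Work

We determined the worst-case number of shared intervals for the intersection-based observer with observable sources. For $n\ge2$ it is $\max\{n,\lceil Kn/2\rceil\}$, and additional communication rounds do not lower it. A change of coordinates is thus always enough for one or two observable sources, but not for three.

Several questions remain open. We do not know whether order $\lceil Kn/2\rceil$ always allows a deadbeat design when $K\ge3$ is odd. We have not determined $m^*$ for a detectable source when the hypotheses of Theorem 5 on the rounds or the spectra fail. Finally, our templates are computed offline from the output matrices of all source agents, and we do not control their conditioning. The trade-off between order and steady-state interval width deserves further study.
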